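# The Critical Dimension of Unsupervised Binary Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The clustering method CUBT of Fraiman, Ghattas and Svarc grows a tree by always taking the coordinate split that most reduces the deviance. We ask whether $k$ leaves obtained in this way reach the deviance $O(k^{-2/p})$ that $k$-means reaches on every bounded distribution in $\mathbb R^p$. They do if and only if $p\le 2$. In the plane, the tree is moreover asymptotically within an absolute constant of $k$-means for every compactly supported density. For each $p\ge3$ we construct a density on which it has a strictly worse exponent. In high dimension the exponent can be more than halved, but it is never reduced by more than a universal factor.

*Running Title:* Critical dimension of CUBT.

## 1 Introduction

A clustering is easier to use when each group can be described by a few conditions on the original variables. Binary trees with splits of the form $x(j)\le a$ give such descriptions. Fraiman, Ghattas and Svarc [8] based their method CUBT on these trees. Its forward step splits each node so as to maximise the reduction in the within-node sum of squares, or *deviance*. Its backward step then prunes and joins leaves. The same splitting rule appears in the divisive clustering of Chavent et al. [4] and, for $p=3$, in the colour quantiser of Wu [17].

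The deviance is also the objective of $k$-means. In [8] the two methods are compared through the families of groups that they can separate. That comparison leaves aside how many leaves the forward step uses, although a tree is interpretable only while it is small. We therefore ask: *does the deviance of the greedy tree decrease with the number of leaves as fast as that of $k$-means?* The restriction to coordinate splits is no obstacle, since a regular grid on a cube already has deviance $O(k^{-2/p})$.

Greedily grown quantisation trees were studied by Riskin and Gray [15], and Nobel [13] gave conditions under which their distortion tends to zero. Rates are known for several other constructions. Dasgupta and Freund [5] obtained $k^{-1/O(d)}$, with $d$ an intrinsic dimension, by combining random oblique splits with splits by distance. Cecini et al. [2] treated trees selected from a prescribed hierarchy of partitions. Luschgy and Pagès [11] proved rate optimality for the greedy insertion of centres. Zhang and Luo [18] studied the decay of variance with depth for univariate splitting rules and for modified regression trees.

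A second line of work, begun by Dasgupta et al. [6], fits a tree to a given $k$-means solution. Charikar and Hu [3] obtained in this way the approximation ratio $k^{1-2/p}\mathrm{poly}(p\log k)$, and $O(\log k\log\log k)$ in the plane. These trees are guided by reference centres, so the bounds do not apply to CUBT, which enters that literature as an experimental baseline [7]. We know of no earlier result that decides whether the CUBT rule has the optimal rate in any dimension $p\ge2$.

Our answer has three parts.

a) **Optimality in the plane.** *For $p\le2$ the greedy tree has the optimal rate for every bounded distribution.* No regularity is needed, so this covers the empirical algorithm on any data set.

b) **Failure from dimension three.** *For every $p\ge3$ there is a density with bounded support on which the exponent is strictly worse.* For large $p$, more than $k^2$ leaves are needed to match $k$ centres.

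c) **A bounded loss.** *The deviance is always $O(k^{-c/p})$, with $c>0$ universal.*

Section 2 fixes the notation, Section 3 states the results, and Section 4 describes the distributions behind b). Section 5 discusses what remains open. The proofs are collected in the Appendix.

## 2 Greedy trees and their deviance

Let $\mathbf X$ have distribution $P$ on $[0,1]^p$. We allow atoms, so that the population and empirical algorithms are treated together. A node $t$ is a product of subintervals of $[0,1]$ with $\alpha_t=P(t)>0$. Its mean and deviance are
$$\mu_t=\mathbb E(\mathbf X\mid \mathbf X\in t),\qquad R(t)=\int_t\|x-\mu_t\|^2\,dP .$$
The deviance $R(T)$ of a finite tree is the sum of $R(t)$ over its leaves. The letters $C,c$ denote positive absolute constants unless stated otherwise.

### 2.1 Forward step: the full tree

A split divides $t$ into $t_l$ and $t_r$ by a condition $x(j)\le a$ or $x(j)<a$. By [8, Lemma 3.1], its *gain* is
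$$R(t)-R(t_l)-R(t_r)=\frac{\alpha_{t_l}\alpha_{t_r}}{\alpha_t}\|\mu_{t_l}-\mu_{t_r}\|^2 , \tag{1}$$
read as zero if one part has no mass. Let $G(t)$ be the largest gain at $t$. It is attained, because both kinds of inequality are allowed and (1) is continuous along monotone sequences of half-spaces.

The *full tree* $\mathcal T$ starts from $[0,1]^p$ and applies a best split to every node with $G(t)>0$. Ties are broken arbitrarily. A *subtree* is a tree obtained from the root by performing finitely many of these splits. Every choice of stopping rules in the forward step produces a subtree.

The *mindev* rule of [8] corresponds to the subtree $T_\lambda$ in which a branch stops as soon as $G(t)\le\lambda$. To index trees by their size, we repeatedly split a leaf of largest gain. This sequence of trees passes through every $T_\lambda$. We write $R_k(P)$ for its deviance at $k$ leaves, or zero if it terminates earlier. We also put
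$$N(\lambda)=\#\{t\in\mathcal T: G(t)>\lambda\}.$$

### 2.2 The $k$-means benchmark

The optimal $k$-means cost is $V_k(P)=\min_{c_1,\dots,c_k}\mathbb E\min_i\|\mathbf X-c_i\|^2$, and clearly $V_k(P)\le R_k(P)$. Let $f$ be the density of the absolutely continuous part of $P$. Zador's theorem [10, Theorem 6.2] states that
$$\lim_{k\to\infty}k^{2/p}V_k(P)=Q_p\Big(\int f^{p/(p+2)}\Big)^{(p+2)/p}, \tag{2}$$
where $Q_p\in(0,\infty)$ depends only on $p$.

## 3 Rates of CUBT

Our first statement shows that a small gain controls the tails of a node and all later gains. As a result, upper bounds on the deviance reduce to counting splits.

**Lemma 3.1.** *Let $t$ be a node.*

*(i) For every Borel set $E\subseteq t$ and every $j$,*
$$\Big(\int_E(x(j)-\mu_t(j))\,dP\Big)^2\le G(t)P(E).$$
*In particular, for $y>0$, each of the two sets $t\cap\{\pm(x(j)-\mu_t(j))\ge y\}$ has mass at most $G(t)/y^2$.*

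*(ii) Every node $s\subseteq t$ satisfies $G(s)\le 2p\,G(t)$.*

*(iii) Let $0<\gamma<1$ and $B>0$, and put $\lambda=(2B/k)^{1/\gamma}$. If $N(u)\le Bu^{-\gamma}$ for $0<u\le 2p\lambda$, then*
$$R_k(P)\le \frac{B}{1-\gamma}(2p\lambda)^{1-\gamma}.$$

The next two theorems locate the critical dimension.

**Theorem 3.1.** *For $p\in\{1,2\}$, every distribution $P$ on $[0,1]^p$ and every $k\ge1$,*
$$R_k(P)\le Ck^{-2/p}.$$
*For $p=2$ we also have $\limsup_k kR_k(P)\le C(\int\sqrt f)^2$. Hence, unless $P$ is singular,*
$$\limsup_{k\to\infty}R_k(P)/V_k(P)\le C/Q_2 .$$

**Theorem 3.2.** *For every $p\ge3$ there are a number $D_p>p$ and an absolutely continuous distribution on $[0,1]^p$ with the following property. For all large $k$, every subtree $T$ with at most $k$ leaves satisfies*
$$R(T)\ge k^{-2/D_p}.$$
*For all large $p$ one can take $D_p=2.1\,p$.*

By (2), on this distribution the forward step needs at least of order $k^{D_p/p}$ leaves to match $V_k(P)$. Neither the tuning parameters nor the order in which nodes are split can help. Pruning and joining merge leaves, so they cannot lower the deviance either.

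**Remark 3.1 (Why three dimensions).** The gain (1) measures the displacement of the means in all coordinates. A coordinate with a tiny range can therefore win because of what it says about the others. If there is only one other coordinate, the best way to divide it into two groups is already a threshold. The thin coordinate can then win only by nearly imitating a threshold. If there are two others, it can beat both of them while leaving two children that overlap heavily in their plane.

The last theorem limits the damage.

**Theorem 3.3.** *For every $p$, every distribution $P$ on $[0,1]^p$ and every $k\geq 1$,*
$$R_k(P)\le Cp^{5/2}k^{-c/p}.$$

## 4 A slow example. Bernoulli series

### 4.1 The model

Let $d\le p-1$ be the order of a Hadamard matrix. Thus $\mathbb R^d$ has an orthonormal basis $h_0,\dots,h_{d-1}$ with all entries $\pm d^{-1/2}$. For $d=2$ these are the two diagonal directions. Extend the sequence by $h_{n+d}=-h_n$.

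Let $\varepsilon_0,\varepsilon_1,\dots$ be independent uniform signs, fix $\rho\in(1/2,1)$, and set
$$\mathbf Y=\sum_{n\ge0}\rho^n\varepsilon_nh_n,\qquad U=\sum_{n\ge0}2^{-n-1}\varepsilon_n .$$
The variable $U$ is uniform on $[-1,1]$, and halving its range $n$ times reveals $\varepsilon_0,\dots,\varepsilon_{n-1}$. If the algorithm does only this on $(\mathbf Y,\delta U)$, then $2^n$ leaves have deviance of order $\rho^{2n}$. For $d=2$ this is slower than the optimal rate in $\mathbb R^3$ as soon as $\rho>2^{-1/3}$.

To obtain a density in $\mathbb R^p$, let $\tau$ be the first $n\in\{1,2,4,8,\dots\}$ with $\varepsilon_n=1$. Let $\xi$ be uniform on the unit ball of $\mathbb R^d$ and $\zeta$ uniform on $[0,1]^{p-d-1}$, independent of each other and of the signs. For small $\delta>0$ put
$$\mathbf X=(\mathbf Y+\delta\rho^\tau\xi,\ \delta U,\ \zeta). \tag{3}$$
This vector is bounded. It has a density, because $U$ has one and the other coordinates have one given $U$. A translation and a dilation place it in $[0,1]^p$. They commute with the algorithm and multiply all deviances by a constant, so we ignore them.

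### 4.2 Tuning the model

At the root, revealing $\varepsilon_0$ gains at least $1$. The competing splits are governed by the variables $Z_i=\sum_{n\equiv i\ (\mathrm{mod}\ d)}\rho^n\varepsilon_n$ and $S=Z_0+\dots+Z_{d-1}$, through
$$\Gamma_d(\rho)=\sup_{g}\frac{\sum_{i=0}^{d-1}(\mathbb E\,gZ_i)^2}{\operatorname{Var}g}.$$
The supremum runs over the nonconstant variables $g=\operatorname{sgn}(S-a)$, $a\in\mathbb R$.

**Lemma 4.1.** *Suppose that $\Gamma_d(\rho)<1$ and that $\delta$ is small enough. Then, for the vector (3), every subtree with at most $k$ leaves has deviance at least $k^{-2/D-o(1)}$, where*
$$D=p-d-1+\frac1{\log_2(1/\rho)} .$$

**Lemma 4.2.** *(i) $\Gamma_2(2^{-1/3})\le0.985$, and $\Gamma_2(\rho)<1$ for some $\rho>2^{-1/3}$.*

*(ii) For every $\theta\in(0,1)$,*
$$\limsup_{d\to\infty}\Gamma_d(\theta^{1/(2d)})\le\frac{1+\theta}{\pi(1-\theta)} .$$

**Remark 4.1 (Finite data).** The failure also occurs for the empirical algorithm. Take $d=2$ and $\rho>2^{-1/3}$ from Lemma 4.2(i). Truncating both series in $(\mathbf Y,\delta U)$ after $m$ terms gives $2^m$ points in a fixed cube of $\mathbb R^3$. On these data, $k$ leaves have deviance at least $ck^{-2/D}$, with $D>3$, for all $k\le c2^m$. This is verified at the end of Section 6.3.

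## 5 Concluding Remarks

Up to dimension two, the greedy choice of coordinate splits preserves the rate of $k$-means. From dimension three it can lose a power of $k$, although a regular grid does not. The cause is that the rule keeps selecting a variable that is already far better resolved than the others.

Several questions remain. Our proof that $D_3>3$ uses continuity and gives no explicit margin, and we do not determine the exact worst-case exponent for any $p\ge3$. The density in (3) is unbounded, and we do not know whether a bounded density on the cube forces the optimal rate. Finally, our results concern the deviance of the forward tree. They do not address the misclassification error after joining.

## 6 Appendix

### 6.1 Proof of Lemma 3.1

Fix $j$ and a Borel partition $t=E_-\cup E_+$ into sets of positive mass, on which $x(j)$ has means $\nu_-\le\nu_+$. Put $a=(\nu_-+\nu_+)/2$ and
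$$\Delta_j=\sum_\pm P(E_\pm)(\nu_\pm-\mu_t(j))^2,\qquad e=\int_{E_-}(x(j)-a)_+\,dP+\int_{E_+}(a-x(j))_+\,dP .$$
The partition reduces the sum of squares in coordinate $j$ by $\Delta_j$. As in Lloyd's algorithm, reassign each point to the nearer of $\nu_-$ and $\nu_+$. This produces the split of coordinate $j$ at $a$ and saves a further $2(\nu_+-\nu_-)e$. Recomputing the means and including the other coordinates can only add to the gain. Hence
$$\Delta_j+2(\nu_+-\nu_-)e\le G(t). \tag{4}$$
Part (i) follows by keeping one term of $\Delta_j$. The cases $P(E)\in\{0,\alpha_t\}$ are trivial.

The gain of a split of $s$ is $\sum_{i=l,r}\alpha_{s_i}\|\mu_{s_i}-\mu_s\|^2$. This is at most $\sum_{i=l,r}\alpha_{s_i}\|\mu_{s_i}-\mu_t\|^2\le2pG(t)$, by (i). This proves (ii).

For (iii), the tree $T_\lambda$ has at most $N(\lambda)\le k/2$ splits, so $R_k(P)\le R(T_\lambda)$. Let $\lambda'<\lambda$. By (ii), the splits that lead from $T_\lambda$ to $T_{\lambda'}$ have gains at most $2p\lambda$. Therefore
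$$R(T_\lambda)-R(T_{\lambda'})\le\int_0^{2p\lambda}N(u)\,du\le\frac B{1-\gamma}(2p\lambda)^{1-\gamma}.$$
By (i), $R(t)\le\sum_j\int_t|x(j)-\mu_t(j)|\,dP\le2p\sqrt{G(t)\alpha_t}$. The Cauchy–Schwarz inequality gives $R(T_{\lambda'})\le2p\sqrt{\lambda'(N(\lambda')+1)}$, which tends to zero with $\lambda'$. ∎

### 6.2 Proof of Theorem 3.1

Let $p=2$. Write $\ell_t\ge w_t$ for the side lengths of a node and $|t|=\ell_tw_t$ for its area. For a split node $s$, let $m_s$ be the mass of its lighter child. We show that thin nodes multiply only at the one-dimensional rate. The other nodes are counted by mass and area, in the manner of Birman and Solomyak [1].

**Step 1: growth below one node.** Let $\Lambda\ge2$, $\lambda>0$ and $G(t)\le\Lambda\lambda$. Grow the tree from $t$, stopping at nodes of gain at most $\lambda$, and let $\mathcal S$ be the set of nodes that are split. We claim that, for an absolute constant $C_0$,
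$$\alpha_t^{1/12}+\sum_{s\in\mathcal S}m_s^{1/12}\le C_0\,\alpha_t^{1/12}\times\begin{cases}\Lambda^2&\text{always},\\ \Lambda^{1/3}&\text{if }\alpha_tw_t^2\le\Lambda^{-24}\lambda.\end{cases} \tag{5}$$

By conditioning on $t$, translating and dilating, we may assume $\alpha_t=1$, $\mu_t=0$ and $\lambda=1$. These operations preserve $\alpha_tw_t^2/\lambda$. The sets $\mathcal S_u=\{s\in\mathcal S:u<m_s\le2u\}$, for $u=\frac14,\frac18,\dots$, partition $\mathcal S$. We prove
$$\#\mathcal S_u\le16\Lambda\big(1+\log(16\Lambda/u)\big), \tag{6}$$
$$\#\mathcal S_u\le25\Lambda^{1/3}\qquad\text{if }w_t^2\le u. \tag{7}$$
Multiplying (6) by $(2u)^{1/12}$ and summing gives the first case of (5). For the second case use (7) when $u\ge\Lambda^{-24}$. When $u<\Lambda^{-24}$ we have $\Lambda<u^{-1/24}$, so by (6) these terms contribute at most $C\sum_u u^{1/24}\log(1/u)\le C$.

*Proof of (6).* Let $\mathbf X'$ be $\mathbf X$ with each coordinate clipped to $[-y,y]$, where $y^2=32\Lambda^2/u$, and let $\mathbf X''=\mathbf X-\mathbf X'$. Lemma 3.1(i) gives $P(|X(j)|\ge z)\le2\Lambda/z^2$. Integrating this bound,
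$$\mathbb E|X''(j)|\le 2\Lambda/y,\qquad \mathbb E\|\mathbf X'\|^2\le4\Lambda\big(1+\log(16\Lambda/u)\big).$$
Let $\Delta_s(\mathbf W)$ be the right side of (1) for the split of $s$, computed with the conditional means of a vector $\mathbf W$. Its square root is a seminorm in $\mathbf W$, and $\sum_{s}\Delta_s(\mathbf W)\le\mathbb E\|\mathbf W\|^2$ by telescoping. For $s\in\mathcal S_u$,
$$\Delta_s(\mathbf X'')\le\sum_{j=1}^2\sum_{i=l,r}\frac1{\alpha_{s_i}}\Big(\int_{s_i}X''(j)\,dP\Big)^2\le\frac2u\Big(\frac{2\Lambda}y\Big)^2=\frac14 .$$
Since $\Delta_s(\mathbf X)>1$, it follows that $\Delta_s(\mathbf X')\ge1/4$. Summing over $\mathcal S_u$ gives (6).

*Proof of (7).* Let the first coordinate be along the longer side of $t$. For $s\in\mathcal S$, name the children $s_-$ and $s_+$ so that their first-coordinate means are $c_s-d_s/2$ and $c_s+d_s/2$, with $d_s\geq0$. The split itself may use either coordinate.

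The second coordinate contributes at most $w_t^2/4\le u/4$ to the gain $G(s)>1$. Hence $m_sd_s^2\ge1/2$, and so $d_s\ge1$. Applying (4) to the split of $s$ with $j=1$ gives $2d_se\le u/4$, so $e\le u/8$.

Call a node *heavy* if its mass exceeds $u$. The bound on $e$ gives, for every $s\in\mathcal S$ and every heavy node $v$,
$$v\subseteq s_+\ \Rightarrow\ \mu_v(1)\ge c_s-\tfrac18,\qquad v\subseteq s_-\ \Rightarrow\ \mu_v(1)\le c_s+\tfrac18 . \tag{8}$$

Let $s\in\mathcal S_u$. Both its children are heavy, and $d_s\ge1/(2\sqrt u)$. If $s\subseteq v_+$ for some $v\in\mathcal S$, then (8) gives
$$c_s-c_v\ge d_s/2-1/8\ge d_s/4\ge1/(8\sqrt u).$$
The symmetric bound holds if $s\subseteq v_-$. Given two distinct members of $\mathcal S_u$, take for $v$ their last common ancestor, which may be one of them. We conclude that the points $c_s$, $s\in\mathcal S_u$, are at least $1/(8\sqrt u)$ apart. With $z=\Lambda^{1/3}/\sqrt u$, at most $17\Lambda^{1/3}$ of them lie in $[-z,z]$.

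Now let $s\in\mathcal S_u$ have $c_s>z$. Start at $s_+$ and descend through heavy nodes of the grown tree, preferring the minus child, until there is no heavy child. The end node determines $s$. Indeed, $s$ is the last node on the path from $t$ at which the path enters a plus child with a heavy sibling. Distinct end nodes are disjoint, since they are minimal among heavy nodes.

By (8), each end node has first-coordinate mean at least $z-1/8\ge z/2$. Lemma 3.1(i) bounds the mass of their union by $4\Lambda/z^2$. So there are at most $4\Lambda/(uz^2)=4\Lambda^{1/3}$ of them. The case $c_s<-z$ is symmetric, and (7) follows.

**Step 2: a recursion.** Fix $\Lambda$ so large that $C_0\Lambda^{5/12}\le\frac12\Lambda^{1/2}$. Put $\lambda_n=\Lambda^{-n}$ and $\eta=\Lambda^{-25}$. For a leaf $t$ of $T_{\lambda_n}$ define
$$L_t=\alpha_t\ell_t^2/\lambda_n,\qquad W_t=\alpha_tw_t^2/\lambda_n,$$
and call $t$ *thick* if $W_t>\eta$. Summing over the leaves of $T_{\lambda_n}$, set
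$$F_n=\sqrt{\lambda_n}\sum_tL_t^{1/12},\qquad H_n=\sqrt{\lambda_n}\sum_{t\text{ thick}}L_t^{1/12}.$$
The tree $T_1$ is the root alone, so $F_0=1$.

Apply (5) to each leaf of $T_{\lambda_n}$, with $\lambda=\lambda_{n+1}$. Its second case covers the leaves that are not thick. Splitting a node $s$ increases the sum of $\alpha^{1/12}$ over the leaves by at most $m_s^{1/12}$, and side lengths never increase. Therefore
$$F_{n+1}\le\Lambda^{1/12-1/2}\,C_0\big(\Lambda^{1/3}F_n+\Lambda^2H_n\big)\le\tfrac12F_n+CH_n. \tag{9}$$
For a thick leaf, $L_t\ge W_t>\eta$ and
$$\sqrt{\lambda_n}\,L_t^{1/12}=L_t^{-1/6}W_t^{-1/4}\sqrt{\alpha_t|t|}. \tag{10}$$
Since $\sum_t\sqrt{\alpha_t|t|}\le1$, we get $H_n\le C$, and then $F_n\le C$.

A node $s$ that is split below the leaf $t$ in passing to $T_{\lambda_{n+1}}$ satisfies $\lambda_{n+1}<G(s)\le2m_s\ell_t^2$. By (5), the number of such nodes is at most
$$\sum_s(2m_s\ell_t^2/\lambda_{n+1})^{1/12}\le CL_t^{1/12}.$$
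By Lemma 3.1(ii), all ancestors of a node with gain above $4\lambda_n$ have gain above $\lambda_n$, so that node is split in $T_{\lambda_n}$. Consequently
$$\sqrt{\lambda_n}\,N(4\lambda_n)\le C\sum_{i<n}\Lambda^{-(n-i)/2}F_i . \tag{11}$$
As $N$ is monotone, $N(\lambda)\le C\lambda^{-1/2}$ for all $\lambda>0$. Lemma 3.1(iii) with $\gamma=1/2$ gives $R_k(P)\le C/k$.

**Step 3: the asymptotic constant.** By (9), (11) and Lemma 3.1(iii), it suffices to prove $\limsup_n H_n\le C\int\sqrt f$.

Fix $K>1$ and a positive continuous function $\chi$ on the square. Choose $\delta>0$ so that $\chi$ varies by a factor at most $2$ on every rectangle with sides at most $\delta$. We divide the thick leaves into three groups.

- Those with $L_t>K$ contribute at most $CK^{-1/6}$ to $H_n$, by (10).
- Those with $L_t\le K$ and $\ell_t>\delta$ have area at least $\delta^2\sqrt{\eta/K}$. Their number is therefore bounded in $n$, and each contributes at most $\sqrt{\lambda_n}K^{1/12}$.
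- The others satisfy $\alpha_t|t|\le2\int_t\chi\,dP\int_t\chi^{-1}dx$.

By (10) and the Cauchy–Schwarz inequality, letting $K\to\infty$ gives
$$\limsup_nH_n\le C\Big(\int\chi\,dP\int\chi^{-1}dx\Big)^{1/2}.$$
By approximation in $L^1(P+dx)$, this extends to Borel functions $\chi$ bounded away from $0$ and $\infty$. Take $\chi=\epsilon$ on a Lebesgue null set carrying the singular part of $P$, and $\chi=\max\{\epsilon,(f+\epsilon)^{-1/2}\}$ elsewhere. The two integrals are at most $\epsilon+\int\sqrt f$ and $\int\sqrt{f+\epsilon}$. Let $\epsilon\to0$. The comparison with $V_k(P)$ then follows from (2).

**The case $p=1$.** Here (4) gives $e=0$, so up to null sets the children of $s$ lie on opposite sides of $c_s$. As above, the midpoints of the splits with $d_s>y$ are at least $y/2$ apart. They lie in $[y/2,1-y/2]$, so there are at most $2/y$ of them. Any $n$ splits with $m_s>y$ yield at least $n$ disjoint nodes of mass above $y$, so $n\le1/y$. Since $G(s)\le m_sd_s^2$, the choice $y=\lambda^{1/3}$ gives $N(\lambda)\le3\lambda^{-1/3}$. Lemma 3.1(iii) completes the proof. ∎

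### 6.3 Proof of Lemma 4.1

**Two preliminary facts.** Let $w_0\ge w_1\ge\dots>0$ be summable. By a classical theorem of Lévy, a random sign series with infinitely many nonzero coefficients has no atoms. Put $g=\operatorname{sgn}(\sum w_i\varepsilon_i-a)$ and $b_n=\mathbb E\,g\varepsilon_n$. Averaging over one sign, and then over two, gives
$$b_n=\mathbb P\Big(\Big|\sum_{i\ne n}w_i\varepsilon_i-a\Big|<w_n\Big),\qquad b_n-b_{n+1}=\mathbb P\Big(\Big|\sum_{i\ne n,n+1}w_i\varepsilon_i-a\Big|<w_n-w_{n+1}\Big). \tag{12}$$
So $(b_n)$ is nonnegative and nonincreasing. Also $\sum b_n^2\le\operatorname{Var}g$, by Bessel's inequality.

For a bounded random vector $\mathbf W$, let $G_j(\mathbf W)$ be the best gain of a split of its law along coordinate $j$. By (1),
$$G_j(\mathbf W)=\sup_E\frac{\|\operatorname{Cov}(\mathbf W,\mathbf 1_E)\|^2}{\operatorname{Var}\mathbf 1_E},$$
where $E$ runs over the nontrivial threshold events of $W(j)$. If $W(j)$ has no atoms, then
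$$\|\mathbf W_n-\mathbf W\|_{L^\infty}\to0\quad\Longrightarrow\quad\limsup_nG_j(\mathbf W_n)\le G_j(\mathbf W). \tag{13}$$
To see this, pass to a subsequence along which the optimal thresholds converge to some $a$. The optimal events then differ from $E=\{W(j)\le a\}$ by events of vanishing probability. If $0<\mathbb P(E)<1$, the ratios converge to the ratio for $E$. Otherwise the gains tend to zero, by (1) and boundedness.

**The first $d$ coordinates.** Put
$$\mathbf Y_n=\sum_{i\geq 0}\rho^i\varepsilon_{n+i}h_{n+i},\qquad U_n=\sum_{i\geq 0}2^{-i-1}\varepsilon_{n+i}.$$
Fix $j\le d$ and use the new independent signs $\varepsilon'_i=\sqrt d\,h_{n+i}(j)\varepsilon_{n+i}$. In terms of these signs, $Y_n(j)=S/\sqrt d$, and the components of $\mathbf Y_n$ in the orthonormal basis $h_n,\dots,h_{n+d-1}$ are $\pm Z_0,\dots,\pm Z_{d-1}$. Hence $G_j((\mathbf Y_n,0))=\Gamma_d(\rho)<1$.

The vectors $\mathbf Y_n$ have only finitely many different laws. By (13), for small $\delta\le1$, every random vector that is almost surely within $2\delta$ of some $(\mathbf Y_n,0)$ has $G_j<1$ for all $j\le d$. Fix such a $\delta$.

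**The splits that are chosen.** Each value of $(\varepsilon_0,\dots,\varepsilon_{n-1})$ corresponds to a dyadic interval $I$ for $U$, which we say has level $n$. Call $I$ *active* if $\varepsilon_i=-1$ on it for all $i\in\{1,2,4,\dots\}$ with $i<n$. Then $\tau\ge n$ on $I$. The parent of an active interval is active. The active intervals of level $n\ge1$ have total probability at least $1/(2n)$.

Consider a node $t$ that equals, up to a null set, $\{U\in I,\ \zeta\in Q\}$, where $I$ is active of level $n$ and $Q$ is a box. The root is of this form. Given $t$, the vector $\zeta$ is uniform on $Q$ and independent of the first $d+1$ coordinates. After a translation and division by $\rho^n$, those coordinates are
$$\big(\mathbf Y_n+\delta\rho^{\tau-n}\xi,\ \delta(2\rho)^{-n}U_n\big).$$
This vector is within $2\delta$ of $(\mathbf Y_n,0)$. So every split on one of the first $d$ coordinates gains less than $\alpha_t\rho^{2n}$.

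A split on coordinate $d+1$ corresponds to $g=\operatorname{sgn}(U_n-a)$. The term containing $\xi$ is uncorrelated with $g$. Put $b_i=\mathbb E\,g\varepsilon_{n+i}$. For $i<d$, the component of $\mathbb E\,g\mathbf Y_n$ along $h_{n+i}$ is
$$\sum_{m\ge0}(-1)^m\rho^{i+md}\,b_{i+md}.$$
By (12) this alternating series lies in $[0,b_i]$. Hence $\|\mathbb E\,g\mathbf Y_n\|^2\le\operatorname{Var}g$, with equality at $a=0$, where $g=\varepsilon_n$.

Thus the first $d$ coordinates contribute at most $\alpha_t\rho^{2n}$ to the gain of this split, with equality at $a=0$. Coordinate $d+1$ contributes $\alpha_t\delta^24^{-n}\operatorname{Var}(g)/4$, which is largest only at $a=0$. So the unique best split on coordinate $d+1$ halves $I$, and its gain lies strictly between $\alpha_t\rho^{2n}$ and $2\alpha_t\rho^{2n}$.

Finally, the unique best split on a side of $Q$ of length $\ell$ halves that side and gains $\alpha_t\ell^2/16$.

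At $t$ the algorithm therefore halves either $I$ or a side of $Q$. It halves a side only if that side is longer than $4\rho^n$, which can happen only finitely many times before $I$ is halved. It halves $I$ only if all sides of $Q$ are at most $6\rho^n$.

**The deviance.** By induction on $n$, the event that $U$ lies in an active interval of level $n$ is partitioned, up to a null set, by the nodes of $\mathcal T$ at which those intervals are halved. Each such node satisfies
$$R(t)\ge\alpha_t\rho^{2n},\qquad \alpha_t\le2^{-n}(6\rho^n)^{p-d-1}\le6^p\rho^{nD}.$$
A subtree $T$ with at most $k$ leaves splits fewer than $k$ of these nodes. Each of the others lies inside a leaf of $T$. Since deviance is superadditive over disjoint sets,
$$R(T)\ge\rho^{2n}\Big(\frac1{2n}-6^pk\rho^{nD}\Big).$$
Take the least $n\ge1$ with $4n6^pk\rho^{nD}\le1$. Then $n=O(\log k)$ and $\rho^n=k^{-1/D-o(1)}$. Hence $R(T)\ge\rho^{2n}/(4n)=k^{-2/D-o(1)}$. ∎

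For Remark 4.1, choose $m_0$ with $\rho^{m_0}\le\delta(1-\rho)$. At levels $n\le m-m_0$, the rescaled truncated vector is within $2\delta$ of $(\mathbf Y_n,0)$. A threshold event of its last coordinate is a threshold event of $U$ that depends only on the first $m$ signs, so truncation leaves its gain unchanged. Thus every interval of level at most $m-m_0$ is halved, and $R(T)\ge\rho^{2n}(1-k2^{-n})$ for $n\le m-m_0$. Take $n=\lceil\log_2(2k)\rceil$.

### 6.4 Proof of Lemma 4.2

**(i)** Put $r=2^{-1/3}$. Grouping the indices modulo $3$, as in Wintner [16], writes $S=\sum r^n\varepsilon_n$ as $S_0+S_1+S_2$, where the $S_i$ are independent and $S_i$ is uniform on $[-2r^i,2r^i]$. For $g=\operatorname{sgn}(S-a)$ put $b_n=\mathbb E\,g\varepsilon_n$ and
$$v=\operatorname{Var}g,\qquad A=\sum_{n\text{ even}}r^nb_n,\qquad B=\sum_{n\text{ odd}}r^nb_n .$$
Since $A=\mathbb E\,gZ_0$ and $B=\mathbb E\,gZ_1$, we must show that
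$$(A+B)^2+(A-B)^2\le1.97\,v. \tag{14}$$
By (12), $A,B\geq 0$ and $0\le A-B\le b_0$.

*Case $v\le1/4$.* By symmetry assume $a\ge0$, and let $q=\mathbb P(S>a)$. Then $v=4q(1-q)$, so $q\le0.1$. We have $b_0\le2q$. By the Cauchy–Schwarz inequality and the symmetry of $S$,
$$(A+B)^2=4(\mathbb E\,S\mathbf 1_{S>a})^2\le2q\,\mathbb ES^2=\frac{2q}{1-r^2}\le5.41\,q .$$
The left side of (14) is thus at most $5.81q$, while $v\ge3.6q$. This proves (14).

*Case $v\ge1/4$.* For every real $y$ we have $\mathbb E|S_0+y|\le1+y^2/4$, with equality when $|y|\le2$. Therefore
$$\mathbb E|S-y|\le1+\frac{r^2+r^4}3+\frac{y^2}4\le1.343+\frac{y^2}4 .$$
Now $A+B=\mathbb E\,gS\le\mathbb E|S-y|+y\,\mathbb Eg$. Taking $y=-2\,\mathbb Eg$ gives
$$A+B\le1.343-(\mathbb Eg)^2=0.343+v .$$

Removing two consecutive terms from $S$ leaves one of $S_0,S_1,S_2$ intact. The remaining sum therefore has a density bounded by $1/(4r^2)$. By (12), $b_n-b_{n+1}\le r^n(1-r)/(2r^2)$, and so
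$$A-\frac Br=\sum_{n\text{ even}}r^n(b_n-b_{n+1})\le\frac{1-r}{2r^2(1-r^4)}\le0.272 .$$
It follows that
$$A-B=\frac{1-r}{1+r}(A+B)+\frac{2r}{1+r}\Big(A-\frac Br\Big)\le0.281+0.116\,v .$$
The left side of (14), divided by $v$, is thus at most
$$\frac{(0.343+v)^2+(0.281+0.116\,v)^2}{v}.$$
This function is convex on $[1/4,1]$. It is below $1.80$ at $v=1/4$ and below $1.962$ at $v=1$. This proves (14).

Finally, $\Gamma_2(\rho)=G_1(\mathbf Y)$, and $\mathbf Y$ depends continuously on $\rho$ in $L^\infty$. By (13), $\Gamma_2(\rho)<1$ for all $\rho$ near $r$.

**(ii)** We use the argument behind the "$2/\pi$ theorem" for threshold functions; see [12] and [14, Chapter 5]. Let $\rho^{2d}=\theta$, and let $w$ be the unit vector of $\ell^2$ with $w_n=\sqrt{1-\rho^2}\,\rho^n$. Then $\|w\|_\infty\to0$ as $d\to\infty$. Define $M:\ell^2\to\mathbb R^d$ by $(Mb)_i=\sum_{n\equiv i}\rho^nb_n$. Summing geometric series gives
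$$\|M\|^2=\frac1{1-\theta},\qquad\|Mw\|^2=\frac{1+\theta}{(1-\theta)(1+\rho^2)}\longrightarrow\frac{1+\theta}{2(1-\theta)} .$$

Take any sequence of nonconstant variables $g=\operatorname{sgn}(\langle w,\varepsilon\rangle-a)$, with $a\ge0$ by symmetry. Put $q=\mathbb P(g=1)$ and $b_n=\mathbb E\,g\varepsilon_n$. The ratio in the definition of $\Gamma_d$ is $\|Mb\|^2/(4q(1-q))$. The variable $W=\langle b,\varepsilon\rangle/\|b\|$ satisfies $\mathbb EW^4\le3$, so Hölder's inequality gives
$$\|b\|=2\,\mathbb E\,W\mathbf 1_{g=1}\le2\cdot3^{1/4}q^{3/4}.$$
Hence the ratio tends to zero along any subsequence with $a\to\infty$.

We may therefore assume that $a\to a_0<\infty$. Write $\varphi$ and $\Phi$ for the standard normal density and distribution function. The central limit theorem and uniform integrability give $q\to1-\Phi(a_0)$ and $\langle b,w\rangle\to2\varphi(a_0)$. In particular $\|b\|$ stays away from zero. By (12),
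$$\|b\|_\infty\le\mathbb P(|\langle w,\varepsilon\rangle-a|<2w_0)\to0 .$$
So $W$ is also asymptotically standard normal, and
$$\|b\|\le2\,\mathbb E(W-a_0)_++2a_0q\longrightarrow2\varphi(a_0).$$
It follows that $\|b-2\varphi(a_0)w\|\to0$, and the ratio tends to
$$\frac{\varphi(a_0)^2}{\Phi(a_0)(1-\Phi(a_0))}\cdot\frac{1+\theta}{2(1-\theta)} .$$
Comparing the Gaussian measures of the square $[-a_0,a_0]^2$ and its circumscribed disc gives $(2\Phi(a_0)-1)^2\le1-e^{-a_0^2}$. This says that the first factor is at most $2/\pi$. ∎

### 6.5 Proof of Theorem 3.2

For any $p\ge3$, take $d=2$ and $\rho>2^{-1/3}$ from Lemma 4.2(i). Lemma 4.1 applies with $D>p$, and any $D_p\in(p,D)$ has the required property.

For large $p$, take $\theta=0.517$. Then $1+\theta<\pi(1-\theta)$ and $2/\log_2(1/\theta)>2.101$. Kronecker products give Hadamard matrices of all orders $2^i12^j$. The ratio of consecutive numbers of this form tends to one, because $\log_212$ is irrational. We may thus choose $d\le p-1$ with $d/p\to1$. By Lemma 4.2(ii), Lemma 4.1 applies with $\rho=\theta^{1/(2d)}$ once $p$ is large. It gives $D\ge2.101\,d>2.1\,p$. ∎

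### 6.6 Proof of Theorem 3.3

Let $\psi(v)=v^{3/4}+(1-v)^{3/4}-1$ on $[0,1]$. With $\bar v=\min(v,1-v)$ we have
$$0\le\psi(v)\le\bar v^{3/4},\qquad-\psi''(v)\ge\tfrac3{16}\,\bar v^{-5/4}\ge\tfrac3{16}.$$
Put $\kappa=1/(30000\,p)$ and
$$\Psi(t)=\sum_{j=1}^p\int_{\mathbb R}\psi\big(\mathbb P(X(j)\le y\mid\mathbf X\in t)\big)\,dy .$$
We show that every greedy split reduces the potential $\alpha_t^{1-\kappa}\Psi(t)$ by at least a fixed multiple of $G(t)^{1-\kappa}$.

Let the children $t_1,t_2$ of $t$ have masses $q\alpha_t$ and $(1-q)\alpha_t$, with $q\le1/2$. Put $\ell=\|\mu_{t_1}-\mu_{t_2}\|$, so that $G(t)=\alpha_tq(1-q)\ell^2$. Fix $j$. Let $F,F_1,F_2$ be the conditional distribution functions of $X(j)$ in $t,t_1,t_2$, evaluated at $y=\mu_t(j)+\ell z$. For $z<0$, Lemma 3.1(i) gives
$$F_1\le z^{-2},\qquad F\le qz^{-2},\qquad F_2\le qz^{-2}. \tag{15}$$
For $z>0$ the same bounds hold for $1-F_1$, $1-F$ and $1-F_2$. In particular,
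$$\Psi(t_i)\le p\ell\int\min(1,|z|^{-3/2})\,dz=6p\ell,\qquad i=1,2. \tag{16}$$

Expand $\psi(F_1)$ and $\psi(F_2)$ about $F=qF_1+(1-q)F_2$. Between $F$ and $F_1$ use $-\psi''\ge3/16$. Between $F$ and $F_2$ use $-\psi''\ge\frac3{16}(z^2/q)^{5/4}$, which follows from (15). The linear terms cancel, and we obtain
$$\psi(F)-q\psi(F_1)-(1-q)\psi(F_2)\ge\tfrac3{128}\big(q+q^{3/4}|z|^{5/2}\big)(F_1-F_2)^2 .$$
This holds trivially if $F\in\{0,1\}$. Moreover,
$$\int(F_1-F_2)\,dy=\mu_{t_2}(j)-\mu_{t_1}(j),\qquad\int\frac{dy}{q+q^{3/4}|z|^{5/2}}=\frac{\ell}{q^{9/10}}\int\frac{dx}{1+|x|^{5/2}}\le\frac{4\ell}{q^{9/10}} .$$
Applying the Cauchy–Schwarz inequality and summing over $j$ gives
$$\Psi(t)-q\Psi(t_1)-(1-q)\Psi(t_2)\ge\tfrac1{200}\,\ell q^{9/10}. \tag{17}$$

Convexity of $\kappa\mapsto q^{-\kappa}$ gives $q^{1-\kappa}-q\le10\kappa q^{9/10}$. Concavity of $x\mapsto x^{1-\kappa}$ gives $(1-q)^{1-\kappa}-(1-q)\le\kappa q$. Combining these with (16) and (17),
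$$\alpha_t^{1-\kappa}\Psi(t)-\sum_{i=1,2}\alpha_{t_i}^{1-\kappa}\Psi(t_i)\ \ge\ \Big(\frac1{200}-66\kappa p\Big)\alpha_t^{1-\kappa}\ell q^{9/10}\ \ge\ \frac{G(t)^{1-\kappa}}{400\sqrt p}.$$
The last inequality uses $q^{1-\kappa}\le q^{9/10}$ and $\ell^{1-2\kappa}\le\sqrt p$.

The potential is nonnegative, and at the root it is at most $p$. Telescoping over subtrees gives $\sum_{t\in\mathcal T}G(t)^{1-\kappa}\le400p^{3/2}$. Hence $N(\lambda)\le400p^{3/2}\lambda^{-(1-\kappa)}$, and Lemma 3.1(iii) with $\gamma=1-\kappa$ yields $R_k(P)\le Cp^{5/2}k^{-\kappa}$. ∎
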